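\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumptionA}{A\!\!}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\G}{G_{\infty}}
\newcommand{\V}{\mathcal V_T}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\begin{document}

\title{\bf A Short Convergence Proof for Decentralized\\ Adaptive Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Adaptive gradient methods such as AMSGrad and AdaGrad can be run without a central server if neighboring nodes average their second-moment estimates as well as their iterates. Chen, Karimi, Zhao and Li proved a nonconvex convergence theorem for all methods of this form. In this paper, we give a self-contained proof of their theorem in under two pages. We compare the network with a single preconditioned stochastic gradient method and bound the total discrepancy in the $L_1$ norm. The argument needs one consensus lemma and one descent inequality. It also removes two terms from the bound and allows a stepsize eight times as large. One constant in the original statement lacks a factor of the smoothness parameter. We restore this factor and show by a two-node example that the statement is false without a correction.
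\end{abstract}

\section{Introduction}

In decentralized training, each node of a network holds its own data and its own copy of the model, and talks only to its neighbors. This avoids the communication bottleneck of a parameter server \citep{lian2017}. Adaptive methods such as AdaGrad \citep{duchi2011}, Adam \citep{kingma2015} and AMSGrad \citep{reddi2018} do not transfer directly to this setting. Nodes with different data compute different learning rates, and the network may then minimize a wrongly weighted objective.

\citet{chen2021} exhibit this failure for the DADAM method of \citet{nazari2019}. They repair it by letting every node track the network average of the second-moment estimates. Their main result, Theorem~2 of that paper, bounds the average squared gradient norm in terms of the total variation of these estimates, whatever rule produces them. Its proof is long, because the disagreement among the learning rates is estimated across nodes, across iterations, and once more inside the quadratic term of the descent inequality. We show that the first of these estimates is enough. This paper makes three \textbf{contributions}:
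\begin{itemize}
\item We give a short proof of the theorem of \citet{chen2021} for every second-moment rule, momentum parameter and network that it covers. No lemma of that paper is used.
\item The resulting bound, Theorem~\ref{thm:main}, is sharper. Two of the five original constants become zero, and the stepsize condition $\alpha\le\sqrt\epsilon/(16L)$ is relaxed to $\alpha\le\sqrt\epsilon/(2L)$.
\item We show that the constant $C_2$ of the original statement, printed with $L$ in place of $L^2$, needs correction. We obtain the corrected statement for every $L$, and the printed one for $L\le3$.
\end{itemize}
Section~\ref{sec:prelim} reviews earlier work, the setting and the original bound. Section~\ref{sec:main} explains the approach and states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs of the convergence results follow in the appendix.

\vspace{0.1in}
\noindent\textbf{Notations}: Subscripts $t$ and $i$ index iterations and nodes, and $[y]_j$ is the $j$-th coordinate of $y$. Products, quotients, powers, maxima and inequalities of vectors are coordinate-wise. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_{\rm op}$ is the spectral norm. The node averages of $x_{t,i}$, $u_{t,i}$, $g_{t,i}$, $m_{t,i}$ are $\overline X_t$, $\overline U_t$, $\bar g_t$, $\bar m_t$. We write $J=\frac1N\mathbf 1\mathbf 1^\top$ for the $N\times N$ averaging matrix.

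\section{Decentralized Adaptive Training and the Original Bound}\label{sec:prelim}

\subsection{Related Work}

\textbf{Decentralized optimization.}\
Following the average iterate while the mixing matrix contracts the disagreement is the standard way to analyze decentralized gradient descent \citep{nedic2009,yuan2016,lian2017}. Tracking a moving average by gossip is known as dynamic average consensus \citep{zhu2010}. Our Lemma~\ref{lem:consensus} is a routine use of these ideas, and its estimates also appear in \citet{chen2021}, derived there by diagonalizing the mixing matrix. Later decentralized adaptive methods use gradient tracking \citep{han2024}, variance reduction \citep{huang2024}, or compression and local steps \citep{liu2025,liu2026}. Those works analyze different algorithms. The original proof is the only one we know of for the theorem considered here.

\vspace{0.1in}
\noindent\textbf{Adaptive gradient methods.}\
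\citet{chen2019} control a broad class of Adam-type methods through the total variation of their learning rates. \citet{defossez2022} give a simple analysis of Adam and AdaGrad on one machine. Removing momentum by an auxiliary sequence is a device of \citet{ghadimi2015} and \citet{yan2018}, used for adaptive methods by \citet{chen2019} and \citet{chen2021}. Our sequence is a variant of theirs, in the spirit of perturbed iterate analysis \citep{mania2017}. A reference preconditioner shared by all workers appears in the analysis of Local Adam by \citet{cheng2025}, where it comes from the most recent exact synchronization. What we add is a choice of reference, and an order of estimates, under which most of the original computation is not needed.

\subsection{Decentralized Optimization}

A network of $N$ nodes seeks to minimize $f=\avg f_i$ over $\mathbb R^d$, where node $i$ sees only stochastic gradients $g_{t,i}$ of $f_i$, and $f^*=\inf f$ is finite. Let $\E_t$ denote expectation given all gradients drawn before iteration $t$.

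\begin{assumptionA}\label{a:smooth}
Each $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y$.
\end{assumptionA}
\begin{assumptionA}\label{a:bounded}
For all $t,i,x$, we have $\|g_{t,i}\|_\infty\le\G$ and $\|\nabla f_i(x)\|_\infty\le\G$.
\end{assumptionA}
\begin{assumptionA}\label{a:noise}
Given the earlier gradients, $g_{t,1},\dots,g_{t,N}$ are independent, $g_{t,i}$ has mean $\nabla f_i(x_{t,i})$, and each of its coordinates has variance at most $\sigma^2$.
\end{assumptionA}
\begin{assumptionA}\label{a:W}
The mixing matrix $W$ is doubly stochastic, is supported on the communication graph, and satisfies $\lambda:=\|W-J\|_{\rm op}<1$.
\end{assumptionA}

These assumptions cover the setting of \citet{chen2021}. Independence across nodes and symmetry of $W$ are absent from their list, but both are invoked in their Appendix~B. For symmetric $W$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$, our $\lambda$ equals their $\max(|\lambda_2|,|\lambda_N|)$.\footnote{Without symmetry, eigenvalues do not suffice. Let $y=(1,1,-1,-1)^\top$, $y'=(1,-1,1,-1)^\top$ and $W=J+y'y^\top/4$, which is doubly stochastic with eigenvalues $1,0,0,0$. Run Algorithm~\ref{alg} from $0$ with $f_i(x)=y_ix$, exact gradients, $\beta_1=0$ and $\hat v_{t,i}\equiv\epsilon=1$. The iterates at $t=3$ are $-\alpha(y+y')$, so the left side of \eqref{eq:consensus} is $2\alpha^2$. With $\lambda=0$ its right side would be $\alpha^2$.}

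\subsection{The Original Bound and Its Dependence on \texorpdfstring{$L$}{L}}

Algorithm~\ref{alg} is the framework of \citet{chen2021}. The functions $r_t$ are arbitrary. Their proof initializes $\hat v_{0,i}=\epsilon\mathbf 1$, and we allow any common value.

\begin{algorithm}[H]
\caption{Decentralized adaptive gradient method of \citet{chen2021}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\epsilon>0$, $\beta_1\in[0,1)$, $W$, $x_{1,i}=x_{\rm init}$, $\tilde u_{\frac12,i}=\hat v_{0,i}=\hat v_{\rm init}$, $m_{0,i}=0$
\FOR{$t=1,\dots,T$, at all nodes $i$ in parallel}
\STATE draw a stochastic gradient $g_{t,i}$ of $f_i$ at $x_{t,i}$
\STATE $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i}$ \ and \ $\hat v_{t,i}=r_t(g_{1,i},\dots,g_{t,i})$
\STATE $\tilde u_{t,i}=\sum_{k=1}^NW_{ik}\tilde u_{t-\frac12,k}$ \ and \ $u_{t,i}=\max(\tilde u_{t,i},\epsilon)$
\STATE $x_{t+1,i}=\sum_{k=1}^NW_{ik}x_{t,k}-\alpha\,m_{t,i}/\sqrt{u_{t,i}}$
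\STATE $\tilde u_{t+\frac12,i}=\tilde u_{t,i}-\hat v_{t-1,i}+\hat v_{t,i}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $b=\beta_1/(1-\beta_1)$ and $D_f=f(x_{\rm init})-f^*$. With the convention $\hat v_{-1,i}=\hat v_{0,i}$, define
\[
\mathcal R_T=\frac1T\sum_{t=1}^T\E\left[\left\|\frac{\nabla f(\overline X_t)}{\overline U_t^{1/4}}\right\|^2\right],
\qquad
\V=\sum_{t=1}^T\sum_{i=1}^N\|\hat v_{t-1,i}-\hat v_{t-2,i}\|_1 .
\]
Theorem~2 of \citet{chen2021}, in the arXiv version, states that for $\alpha\le\sqrt\epsilon/(16L)$,
\begin{gather}
\mathcal R_T\le C_1\left(\frac{D_f}{T\alpha}+\frac{\alpha d\sigma^2}{N}\right)+C_2\alpha^2d+C_3\alpha^3d+\frac{C_4+C_5\alpha}{T\sqrt N}\,\E[\V],\label{eq:original}\\
\avg\|x_{t,i}-\overline X_t\|^2\le\frac{\alpha^2d\,\G^2}{(1-\lambda)^2\epsilon},\label{eq:consensus}
\end{gather}
with the constants
\begin{gather*}
C_1=\max\Big(4,\frac{4L}\epsilon\Big),\qquad
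C_2=6\Big(b^2+\frac1{(1-\lambda)^2}\Big)\frac{L\G^2}{\epsilon^{3/2}},\qquad
C_3=\frac{16L^2(1-\lambda)\G^2}{\epsilon^2},\\
C_4=\frac{2(\lambda+b)\G^2}{(1-\lambda)\epsilon^{3/2}},\qquad
C_5=\frac{2(\lambda+b+2)L\G^2}{(1-\lambda)\epsilon^2}.
\end{gather*}
The derivation of $C_2$ there bounds $\|\nabla f(x)-\nabla f(y)\|^2$ by $L\|x-y\|^2$, whereas A\ref{a:smooth} gives $L^2\|x-y\|^2$. So $C_2$ should read $LC_2$. The slip does not affect the rates in $T$, $N$ and $d$, but no proof can give the printed constants for all $L$.

\begin{theorem}\label{thm:example}
There is a problem satisfying A\ref{a:smooth}--A\ref{a:W}, with $W$ symmetric and $\alpha=\sqrt\epsilon/(16L)$, for which \eqref{eq:original} with the printed constants fails for all large $T$.
\end{theorem}

\begin{proof}
Take $N=2$, $d=1$, $W=J$, $\beta_1=0$, $\hat v_{t,i}\equiv\epsilon=1$ and exact gradients, so that $\lambda=\sigma=\V=0$. Let $f_1'(x)=1+\min(\max(Lx,0),1)$ and $f_2'(x)=-1$. Then $\G=2$ and $f$ is minimized at $0$. Start from $x_{\rm init}=\alpha=1/(16L)$. One step gives $x_{2,1}=-\alpha/16$ and $\overline X_2=31\alpha/32$. Whenever $x_{t,1}\le0$ and $\overline X_t=31\alpha/32$, the two gradients are $1$ and $-1$, so $\overline X_{t+1}=\overline X_t$ and $x_{t+1,1}=-\alpha/32\le0$. Hence $f'(\overline X_t)=31/1024$ for all $t\ge2$, and $\mathcal R_T\to961/2^{20}$. The right side of \eqref{eq:original} tends to $24L\alpha^2+64L^2\alpha^3=7/(64L)$, which equals $896/2^{20}$ for $L=128$.
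\end{proof}

\section{Convergence through a Common Learning Rate}\label{sec:main}

This section first explains where the savings come from. It then states the general bound and specializes it to AMSGrad and AdaGrad.

\subsection{Importance of the Reference Learning Rate}

The original proof compares the local learning rates $u_{t,i}^{-1/2}$ with $\overline U_t^{-1/2}$, which is formed by clipping at $\epsilon$ and then averaging. It therefore needs a lemma on how clipping changes mean absolute deviations. Its auxiliary sequence contains all $N$ local learning rates, whose variation in time requires a further spectral computation. Finally, it applies smoothness to the whole increment of that sequence, so each error returns squared and must be estimated again. Two changes remove these three parts of the argument.

\textit{Averaging before clipping:}
We use the learning rate that a server would compute,
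\begin{equation}\label{eq:ref}
a_t=\phi(w_t),\qquad\text{where}\quad w_t=\avg\hat v_{t-1,i}\quad\text{and}\quad\phi(w)=\max(w,\epsilon)^{-1/2}\qquad(t\ge0).
\end{equation}
It is at least $\overline U_t^{-1/2}$, so a gradient bound weighted by $a_t$ implies a bound on $\mathcal R_T$. Its variation in time is bounded directly by $\V$, with no reference to the graph. We build the auxiliary sequence from $a_t$ alone.

\textit{Removing the error before using smoothness:}
By A\ref{a:bounded}, a displacement $e$ changes $f$ by at most $\G\|e\|_1$. We pay this price for the whole difference between the true step and the server's step. Smoothness is then applied only to an ordinary preconditioned stochastic gradient step, and no learning-rate error is ever squared.

\subsection{Convergence of the General Framework}

\begin{theorem}\label{thm:main}
Under A\ref{a:smooth}--A\ref{a:W}, the iterates of Algorithm~\ref{alg} satisfy \eqref{eq:consensus}. If $\alpha\le\sqrt\epsilon/(2L)$, then also
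\begin{equation}\label{eq:main}
\mathcal R_T\le\frac{2D_f}{T\alpha}+\frac L\epsilon\cdot\frac{\alpha d\sigma^2}{N}+K_1\alpha^2d+\frac{K_2}{T\sqrt N}\,\E[\V],
\end{equation}
where
\[
K_1=\Big(2b^2+\frac1{(1-\lambda)^2}\Big)\frac{L^2\G^2}{\epsilon^{3/2}},\qquad
K_2=\Big(\frac\lambda{1-\lambda}+\frac b{\sqrt N}\Big)\frac{\G^2}{\epsilon^{3/2}}.
\]
\end{theorem}

Since $\max(2,L/\epsilon)\le C_1$, $K_1\le LC_2/3$ and $K_2\le C_4/2$, the original theorem follows term by term.

\begin{corollary}\label{cor:original}
Under A\ref{a:smooth}--A\ref{a:W} and $\alpha\le\sqrt\epsilon/(2L)$, inequality \eqref{eq:original} holds with $C_2$ corrected to $LC_2$, even if $C_3$ and $C_5$ are replaced by $0$. For $L\le3$ it also holds with the printed $C_2$.
\end{corollary}

The stepsize $\alpha=\sqrt{N/(Td)}$ is admissible once $T\ge4L^2N/(d\epsilon)$, and \eqref{eq:main} then becomes
\begin{equation}\label{eq:rate}
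\mathcal R_T\le B_T+\frac{K_2}{T\sqrt N}\,\E[\V],\qquad
B_T:=\Big(2D_f+\frac{L\sigma^2}\epsilon\Big)\sqrt{\frac d{TN}}+K_1\frac NT .
\end{equation}
If $\E[\V]=o(\sqrt T)$, the leading term for large $T$ has order $\sqrt{d/(TN)}$. This is the linear speedup found by \citet{chen2021}.

\vspace{0.1in}
\noindent\textbf{Proof Sketch of Theorem~\ref{thm:main}:} Appendix~\ref{app:lemma} bounds the disagreement among the nodes. Appendix~\ref{app:main} then takes three steps.

\textsl{Step 1: Reparameterization.} The sequence $z_t=\overline X_t-\alpha b\,a_{t-1}\bar m_{t-1}$ satisfies $z_{t+1}=z_t-\alpha a_t\bar g_t-\alpha e_t$, where $\sum_t\|e_t\|_1=O(\V/\sqrt N)$ on every sample path.

\textsl{Step 2: Descent.} We remove $e_t$ at a cost of $\alpha\G\|e_t\|_1$ and apply smoothness to the step $-\alpha a_t\bar g_t$.

\textsl{Step 3: Bounding the gradient.} Completing one square expresses the descent through $\nabla f(\overline X_t)$, and the sum over $t$ telescopes.

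\subsection{Application to AMSGrad}

Decentralized AMSGrad is Algorithm~\ref{alg} with $\hat v_{\rm init}=\epsilon\mathbf 1$ and $\hat v_{t,i}=\max(\hat v_{t-1,i},v_{t,i})$. Here $v_{0,i}=0$ and $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2$ for some $\beta_2\in[0,1)$.

\begin{theorem}\label{thm:ams}
Under A\ref{a:smooth}--A\ref{a:W}, with $\alpha=\sqrt{N/(Td)}\le\sqrt\epsilon/(2L)$, decentralized AMSGrad satisfies
\[
\mathcal R_T\le B_T+K_2\G^2\,\frac{d\sqrt N}{T}.
\]
\end{theorem}

\subsection{Application to AdaGrad}

Decentralized AdaGrad is Algorithm~\ref{alg} with $\hat v_{\rm init}=\epsilon\mathbf 1$ and $\hat v_{t,i}=\frac1t\sum_{k=1}^tg_{k,i}^2$.

\begin{theorem}\label{thm:ada}
Under A\ref{a:smooth}--A\ref{a:W}, with $\alpha=\sqrt{N/(Td)}\le\sqrt\epsilon/(2L)$, decentralized AdaGrad satisfies
\[
\mathcal R_T\le B_T+K_2\max(\G^2,\epsilon)\,\frac{d\sqrt N\,(1+\log T)}{T}.
\]
\end{theorem}

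\section{Conclusion}\label{sec:conclusion}

After a change of variable, the average iterate of a decentralized adaptive method follows preconditioned stochastic gradient descent, up to errors whose total $L_1$ norm is controlled by $\V$. This gives a short proof of the theorem of \citet{chen2021}, with its constant $C_2$ corrected, fewer terms and a wider range of stepsizes. Like the original, the proof relies on bounded gradients and on the floor $\epsilon$.

\clearpage
\appendix
\noindent\textbf{\LARGE Appendix}

\vspace{0.1in}
\noindent Sections~\ref{app:lemma} and~\ref{app:main} contain the entire proof of Theorem~\ref{thm:main}, and Section~\ref{app:applications} treats the two applications. We use throughout that $\|m_{t,i}\|_\infty\le\G$, which follows from A\ref{a:bounded} by induction.

\section{Proof of an Auxiliary Lemma}\label{app:lemma}

\begin{lemma}\label{lem:consensus}
On every sample path, \eqref{eq:consensus} holds, $\avg\tilde u_{t,i}=w_t$, and
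\begin{equation}\label{eq:tracking}
\sum_{t=1}^T\avg\|\tilde u_{t,i}-w_t\|_1\le\frac\lambda{1-\lambda}\cdot\frac{\V}{\sqrt N}.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\mathbb R^N$, let $s(y)=\|(I-J)y\|/\sqrt N$ be the standard deviation of its entries. This is a seminorm with $s(y)\le\|y\|/\sqrt N$. Since $(I-J)W=(W-J)(I-J)$, we have $s(Wy)\le\lambda s(y)$. Fix a coordinate $j$.

First let $y_t=([x_{t,i}]_j)_{i\le N}$. Then $s(y_1)=0$ and $s(y_{t+1})\le\lambda s(y_t)+\alpha\G/\sqrt\epsilon$. Hence $s(y_t)\le\alpha\G/((1-\lambda)\sqrt\epsilon)$. Squaring and summing over $j$ gives \eqref{eq:consensus}.

Next let $y_t=([\tilde u_{t,i}]_j)_{i\le N}$, with $\tilde u_{0,i}:=\hat v_{\rm init}$, and let $\delta_t=([\hat v_{t-1,i}-\hat v_{t-2,i}]_j)_{i\le N}$. Then $y_t=W(y_{t-1}+\delta_t)$ for $t\ge1$. As $W$ preserves averages, the average of $y_t$ telescopes to $[w_t]_j$. Moreover, $s(y_0)=0$ and $s(y_t)\le\lambda s(y_{t-1})+\lambda\|\delta_t\|_1/\sqrt N$. Summing over $t$ yields
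\[
(1-\lambda)\sum_{t=1}^Ts(y_t)\le\frac\lambda{\sqrt N}\sum_{t=1}^T\|\delta_t\|_1 .
\]
By Cauchy--Schwarz, $\avg|[\tilde u_{t,i}-w_t]_j|\le s(y_t)$. Summing over $j$ gives \eqref{eq:tracking}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The function $\phi$ in \eqref{eq:ref} takes values in $(0,\epsilon^{-1/2}]$ and is $\frac12\epsilon^{-3/2}$-Lipschitz on $\mathbb R$. Write $\langle x,y\rangle_{a_t}=\langle x,a_ty\rangle$, and let $\|\cdot\|_{a_t}$ be the associated norm. Averaging $u_{t,i}\ge\tilde u_{t,i}$ and $u_{t,i}\ge\epsilon$ over $i$ gives $\overline U_t\ge\max(w_t,\epsilon)$, by Lemma~\ref{lem:consensus}. Therefore
\begin{equation}\label{eq:dominate}
\mathcal R_T\le\frac1T\sum_{t=1}^T\E\,\|\nabla f(\overline X_t)\|_{a_t}^2 .
\end{equation}

\noindent\textsl{Step 1: Reparameterization.}
Let $z_t=\overline X_t-\alpha b\,a_{t-1}\bar m_{t-1}$, so that $z_1=x_{\rm init}$. Averaging the updates over the nodes gives
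\[
\overline X_{t+1}=\overline X_t-\alpha\,\avg\phi(\tilde u_{t,i})\,m_{t,i}
\qquad\text{and}\qquad
(1+b)\bar m_t=b\,\bar m_{t-1}+\bar g_t .
\]
Hence $z_{t+1}=z_t-\alpha a_t\bar g_t-\alpha e_t$, where
\[
e_t=\avg\big(\phi(\tilde u_{t,i})-\phi(w_t)\big)m_{t,i}+b\big(\phi(w_t)-\phi(w_{t-1})\big)\bar m_{t-1}.
\]
The definition of $w_t$ gives $\sum_{t=1}^T\|w_t-w_{t-1}\|_1\le\V/N$. With \eqref{eq:tracking} and the Lipschitz bound on $\phi$, we get
\begin{equation}\label{eq:error}
2\G\sum_{t=1}^T\|e_t\|_1\le\frac{\G^2}{\epsilon^{3/2}}\left(\frac\lambda{1-\lambda}\cdot\frac{\V}{\sqrt N}+\frac{b\,\V}N\right)=\frac{K_2\V}{\sqrt N}.
\end{equation}

\noindent\textsl{Step 2: Descent.}
Fix $t$ and put $p=\nabla f(z_t)$, $q=\nabla f(\overline X_t)$ and $h=\avg\nabla f_i(x_{t,i})$. These vectors, like $z_t$ and $a_t$, are determined by the gradients drawn before iteration $t$. Using first $\|\nabla f\|_\infty\le\G$ and then A\ref{a:smooth},
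\[
f(z_{t+1})-\alpha\G\|e_t\|_1\le f(z_t-\alpha a_t\bar g_t)\le f(z_t)-\alpha\langle p,\bar g_t\rangle_{a_t}+\frac{L\alpha^2}2\|a_t\bar g_t\|^2 .
\]
By A\ref{a:noise} and $a_t\le\epsilon^{-1/2}$, we have $\E_t[\bar g_t]=h$ and $\E_t\|a_t\bar g_t\|^2\le\epsilon^{-1/2}\|h\|_{a_t}^2+d\sigma^2/(N\epsilon)$. Apply $\E_t$, multiply by $2/\alpha$ and use $L\alpha\epsilon^{-1/2}\le\frac12$ to obtain
\begin{equation}\label{eq:descent}
2\langle p,h\rangle_{a_t}-\tfrac12\|h\|_{a_t}^2\le\frac2\alpha\,\E_t\big[f(z_t)-f(z_{t+1})\big]+\frac{L\alpha d\sigma^2}{N\epsilon}+2\G\,\E_t\|e_t\|_1 .
\end{equation}

\noindent\textsl{Step 3: Bounding the gradient.}
We have
\begin{equation}\label{eq:square}
\|q\|_{a_t}^2\le2\langle p,h\rangle_{a_t}-\tfrac12\|h\|_{a_t}^2+\|q-h\|_{a_t}^2+2\|q-p\|_{a_t}^2 ,
\end{equation}
because the right side minus the left side equals $\frac12\|h-2(q-p)\|_{a_t}^2$. By A\ref{a:smooth}, Jensen's inequality, \eqref{eq:consensus} and $\|z_t-\overline X_t\|^2\le\alpha^2b^2d\,\G^2/\epsilon$, the last two terms of \eqref{eq:square} add up to at most
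\[
\frac{L^2}{\sqrt\epsilon}\left(\avg\|x_{t,i}-\overline X_t\|^2+2\|z_t-\overline X_t\|^2\right)\le K_1\alpha^2d .
\]
Inserting \eqref{eq:descent} into \eqref{eq:square} and taking expectations therefore gives
\[
\E\,\|\nabla f(\overline X_t)\|_{a_t}^2\le\frac2\alpha\,\E\big[f(z_t)-f(z_{t+1})\big]+\frac{L\alpha d\sigma^2}{N\epsilon}+K_1\alpha^2d+2\G\,\E\|e_t\|_1 .
\]
Average over $t=1,\dots,T$. The first term on the right telescopes to at most $2D_f/(T\alpha)$, and \eqref{eq:error} bounds the last. Together with \eqref{eq:dominate}, this proves \eqref{eq:main}. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:ams} and~\ref{thm:ada}}\label{app:applications}

By \eqref{eq:rate} it suffices to bound $\V$, which we do as in \citet{chen2021}. Let $H=\max(\G^2,\epsilon)$.

For AMSGrad, each coordinate of $\hat v_{t,i}$ is nondecreasing in $t$ and lies in $[\epsilon,H]$. Hence $\V\le Nd(H-\epsilon)\le Nd\,\G^2$.

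For AdaGrad, $\hat v_{t,i}-\hat v_{t-1,i}=(g_{t,i}^2-\hat v_{t-1,i})/t$ for $t\ge1$, and the coordinates of $g_{t,i}^2$ and $\hat v_{t-1,i}$ lie in $[0,H]$. Hence $\V\le NdH\sum_{t=1}^{T-1}1/t\le NdH(1+\log T)$. \hfill$\square$

\end{document}
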